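# The Sharp Trade-off between Marginal and Graph-Localized Coverage in Online Conformal Prediction

Claude

*Autonomous unpublished manuscript*

## Abstract

Online conformal prediction (CP) with one global threshold has marginal calibration error $O(1/N)$ after $N$ queries. GLocalCP adds a kernel-local threshold and gains a graph-localized guarantee, but its marginal guarantee drops to $O(N^{-1/2})$. We show that this loss is unavoidable and determine the trade-off with its sharp constant. Suppose that the number of miscoverages must stay within $A$ of its target at all times, where $1\ll A\ll\sqrt N$. The smallest local calibration gap that a deterministic rule can guarantee at level $\alpha$ is

$$(1+o(1))\,\frac{\alpha(1-\alpha)\,\Lambda(k)}{4A}.$$

Here $\Lambda(k)$ is an explicit functional of the kernel. It lies between $\log(1/k_{\min})$ and $2\log(1/k_{\min})$ in every dimension, where $k_{\min}$ is the smallest kernel value. The optimum is attained by a rule with sublinear pinball regret. No randomized rule with sublinear regret does better, even on one Markov stream with i.i.d. scores. We also give SteerCP, a small modification of GLocalCP whose leading constant is within a factor of two of optimal for every kernel considered.

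## 1 Introduction

On an inductive graph, nodes and edges are queried as they arrive, and their embeddings may depend on everything observed earlier. Online CP suits this setting because its guarantees hold on every stream. Adaptive conformal inference (ACI) keeps the number of miscoverages within a constant of its target (Gibbs and Candès, 2021), but it does not control where they occur.

Xu, Lu and Giannakis (2026) address this with GLocalCP, which adds a kernel-local state to the global threshold. They prove that miscoverage, weighted by the kernel around any anchor, is within $O(N^{-1/2})$ of the target. Their marginal bound is also $O(N^{-1/2})$, although the global state is updated exactly as in ACI. This raises a question: *must a rule give up marginal accuracy to be locally calibrated, and if so, how much?*

We show that it must. A rule with tight marginal control follows a run of misses by extra coverage, and a run of coverage by extra misses. If the embeddings move in step with these corrections, the extra misses collect in one region. The rule can limit this effect by choosing when to correct, and the best it can do is determined by the geometry of the kernel.

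Our contributions are threefold.

- We prove that a deterministic rule with marginal error $O(1/N)$ has a non-vanishing local gap on some stream. For $1/2<\beta\le1$, marginal error $O(N^{-\beta})$ permits a local gap of order $N^{-(1-\beta)}$ and no smaller.
- We introduce **SteerCP**, which meets a prescribed marginal budget and attains these rates. Its leading term depends on $\log(1/k_{\min})$. Enforcing the same budget by truncation can cost a factor of order $1/k_{\min}$.
- We find the sharp minimax constant for every continuous, uniformly positive kernel on a compact connected domain. The same constant governs randomized no-regret rules.

## 2 Problem Formulation and Preliminaries

At round $n$, an encoder maps a node or edge query to an embedding $z_n\in\mathcal Z$. The true label has nonconformity score $S_n\in[0,1]$. This includes the uncertainty-scaled scores of GLocalCP, after division by their upper bound. A *stream* is any sequence $(z_n,S_n)_{n\le N}$.

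A *rule* sees $z_n$ and the past, and chooses a threshold $\theta_n\in[-\infty,\infty]$. It issues the set of labels with score at most $\theta_n$. For a target $\alpha\in(0,1)$, write

$$e_n=\mathbb I\{S_n>\theta_n\},\qquad \epsilon_n=e_n-\alpha,\qquad a_n=\sum_{i\le n}\epsilon_i,\qquad \sigma^2=\alpha(1-\alpha).$$

We call $a_n$ the *debt*. The marginal calibration error is $|a_N|/N$.

Throughout, $\mathcal Z$ is a compact connected metric space, such as the unit ball. The kernel $k$ is continuous, symmetric and positive definite, with $k(z,z)=1$ and minimum value $k_{\min}\in(0,1)$. Its reproducing kernel Hilbert space is $\mathcal H_k$, and we set $\ell=\log(1/k_{\min})$. Following Xu et al. (2026), the local miscoverage at an anchor $z$ and the local gap are

$$\widehat R_N(z)=\frac{\sum_n k(z,z_n)e_n}{\sum_n k(z,z_n)},\qquad K_N=\sup_{z\in\mathcal Z}|\widehat R_N(z)-\alpha|.$$

**Objectives.** A rule has *budget* $A$ if $|a_n|\le A$ for all $n\le N$ on every stream, almost surely if the rule is randomized. We seek

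$$V(A,N)=\inf_{\text{deterministic rules with budget }A}\ \ \sup_{\text{streams}}K_N .$$

The sharp results concern fixed $\alpha$ and $k$ in the regime

$$N\to\infty,\qquad A=A_N\to\infty,\qquad A^2/N\to0. \tag{1}$$

### 2.1 Informative online CP

A rule can control its errors using only full and empty sets. We use pinball regret to exclude such rules. Let $\operatorname{pin}_\alpha(\theta,S)=(\mathbb I\{S>\theta\}-\alpha)(S-\theta)$, and let $\bar\theta_n$ be $\theta_n$ clipped to $[0,1]$. For $q\in\mathbb R$ and $g\in\mathcal H_k$, define

$$\operatorname{Reg}_N(q,g)=\sum_n\big[\operatorname{pin}_\alpha(\bar\theta_n,S_n)-\operatorname{pin}_\alpha(q+g(z_n),S_n)\big].$$

A rule is *no-regret* if $\mathbb E\operatorname{Reg}_N(q,g)\le(1+q^2+\|g\|^2)\,o(N)$, uniformly over streams, $q$ and $g$.

**Existing works on the cost of marginal control.** Gui, Barber and Ma (2026) and Liang, Ren and Chen (2026) determine the rate trade-off between marginal error and training-conditional coverage on i.i.d. data. The exponents $\beta$ and $1-\beta$ appear there too. Their lower bounds concern absolute or squared deviations of the conditional miscoverage probability. These do not bound $K_N$ from below, because deviations of opposite signs can cancel in a kernel average. For instance, $K_N=|a_N|/N$ when all embeddings coincide. Their guarantees on arbitrary streams are marginal only. Appendix A discusses further work.

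## 3 SteerCP: Budget-Constrained Online Calibration

Both bounds in this section are expressed through the tilted level

$$p(\lambda)=\frac{1-e^{-\alpha\lambda}}{1-e^{-\lambda}}=\frac{\int_0^\alpha e^{-\lambda s}ds}{\int_0^1e^{-\lambda s}ds}.$$

This function is smooth and strictly increasing, takes values in $(0,1)$, and satisfies $p(\lambda)=\alpha+\sigma^2\lambda/2+O(\lambda^2)$.

### 3.1 Local Miscoverage Forced by a Budget

If the kernel weight of each query is an exponential function of the current debt, the weighted errors telescope. The limiting local miscoverage then does not depend on the rule.

**Theorem 3.1 (Pathwise local miscoverage).** *For every deterministic rule with budget $A$, there are a stream and an anchor $z_\circ$ such that*

$$\Big|\widehat R_N(z_\circ)-p\Big(\frac{\ell}{2A}\Big)\Big|\le\frac{2A}{\sigma^2\ell\,k_{\min}N}.$$

The construction chooses only the embeddings, so it applies with any classifier and any uncertainty scale. Since $p(\ell/2A)>\alpha$, a constant budget permits permanent local under-coverage.

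### 3.2 Steered Global and Local Feedback

SteerCP aims slightly above $\alpha$ when the debt is nonpositive and slightly below it otherwise. With $\lambda=\ell/(A-1)$, it uses the level and side features

$$\alpha_n=\begin{cases}p(\lambda),&a_{n-1}\le0,\\ p(-\lambda),&a_{n-1}>0,\end{cases}\qquad x_n=k_{\min}\big(e^{-\lambda a_{n-1}},\,e^{\lambda a_{n-1}}\big). \tag{2}$$

Its state consists of the global and local states of GLocalCP, the debt, and three more scalars.

> **Algorithm 1: SteerCP on an inductive graph stream**
>
> **Require:** level $\alpha$, kernel $k$, budget $A\ge2$, step size $\eta\in(0,1]$.
>
> Initialize $H=0\in\mathbb R\oplus\mathcal H_k\oplus\mathbb R^3$. At round $n$, observe $z_n$.
>
> **S1. Budget check.** If $a_{n-1}>A-1$, set $\theta_n=+\infty$. If $a_{n-1}<1-A$, set $\theta_n=-\infty$. These rounds are *forced*, and all others are *free*.
>
> **S2. Steering.** On a free round, compute $\alpha_n\in[0,1]$ and $x_n\in[-1,1]^2$ from (2). Set $\Phi_n=(1,\,k(\cdot,z_n),\,a_{n-1}/A,\,x_n)$ and $\theta_n=\langle H,\Phi_n\rangle$.
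>
> **S3. Update.** Issue the set, observe $e_n$, and update the debt. On a free round, set $H\leftarrow H+\eta(e_n-\alpha_n)\Phi_n$.

**Theorem 3.2 (Pathwise calibration under a budget).** *SteerCP has budget $A$. On every stream and at every anchor,*

$$p\Big(\frac{-\ell}{A-1}\Big)-\Delta\le\widehat R_N(z)\le p\Big(\frac{\ell}{A-1}\Big)+\Delta,\qquad \Delta=\frac4{k_{\min}\sqrt{\eta N}}+\frac A{\sigma^2\ell N}.$$

*In regime (1), choose $\eta\to0$ with $A^2=o(\eta N)$. Then SteerCP is no-regret and $K_N\le(1+o(1))\,\sigma^2\ell/(2A)$.*

**Corollary 3.3 (Achievable rates).** *Consider deterministic rules that do not know the horizon, with errors measured in the worst case over streams.*

1. *For $\beta\in(1/2,1]$, the best local gap compatible with marginal error $O(N^{-\beta})$ has exact order $N^{-(1-\beta)}$.*
2. *Marginal error $o(N^{-1/2})$ implies $\sqrt N\sup K_N\to\infty$.*

Thus no deterministic rule with the local guarantee of GLocalCP has a faster marginal rate. All proofs are in Appendix B.

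## 4 Beyond Rates: The Sharp Price of Localization

The leading terms of Theorems 3.1 and 3.2 differ by a factor of two. To close this gap, we must account for streams that use several anchors, causing under-coverage at some and over-coverage at others.

Let $\mathcal M$ be the closed convex hull in $\mathcal H_k\oplus\mathcal H_k$ of the pairs $(\pm k(\cdot,z),\,k(\cdot,z))$, $z\in\mathcal Z$. In a pair $(f,m)\in\mathcal M$, the function $f$ is a signed mixture of anchors and $m$ is the corresponding unsigned mixture. For $t\in f(\mathcal Z)$, let

$$\underline m(t)=\min\{m(z):f(z)=t\}.$$

Define the *length* of the kernel by

$$\Lambda(k)=\sup_{(f,m)\in\mathcal M}\Lambda(f,m),\qquad \Lambda(f,m)=\int_{f(\mathcal Z)}\frac{dt}{\underline m(t)}.$$

It measures how far a signed mixture can vary relative to the kernel mass present.

**Theorem 4.1 (Sharp marginal–local trade-off).** *In regime (1),*

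$$V(A,N)=(1+o(1))\,\frac{\alpha(1-\alpha)\,\Lambda(k)}{4A}.$$

*This value is attained by a deterministic no-regret rule.*

The lower bound builds a stream tailored to the rule. For informative rules this is unnecessary, and randomization does not help.

**Theorem 4.2 (One Markov stream suffices).** *Let the scores be i.i.d. with $\mathbb P(S_n>q^*)=\alpha$, and fix $\kappa\in(0,1)$. For each $(A,N)$ in regime (1), there is a time-homogeneous Markov chain $(z_n)$, with $z_n$ a function of $S_1,\dots,S_{n-1}$, that has the following property. Every randomized rule with budget $A$ that satisfies*

$$\sum_{n\le N}\mathbb P\big(e_n\ne\mathbb I\{S_n>q^*\}\big)=o(N) \tag{3}$$

*on this stream has*

$$\mathbb EK_N\ge\big((1-\kappa)^2-o(1)\big)\frac{\sigma^2\Lambda(k)}{4A}.$$

*For uniform scores, every no-regret rule satisfies (3).*

On this stream, the constant threshold $q^*$ has exact conditional coverage. By orthogonality of martingale increments, its expected gap is at most $\sigma/(k_{\min}\sqrt N)=o(1/A)$. The local miscoverage in Theorem 4.2 is therefore caused by enforcing the budget.

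## 5 Examples and Ablations

We answer three further questions analytically. **Q1.** How large is $\Lambda(k)$? **Q2.** Can the budget be enforced without steering? **Q3.** Is condition (3) needed?

### 5.1 Kernel Length

**Proposition 5.1 (Dimension-free bounds on the length).** *For every kernel as in Section 2,*

$$\ell\le\Lambda(k)\le2\log\frac{1+k_{\min}}{2k_{\min}}\le2\ell .$$

*For the Laplace kernel $e^{-|z-z'|/h}$ on $[-1,1]$, we have $\Lambda(k)=\ell=2/h$. For the RBF kernel $e^{-\|z-z'\|^2/(2h^2)}$ with $h\le1$, on the unit ball or sphere of $\mathbb R^d$ with $d\ge2$,*

$$4/h^2-9\le\Lambda(k)\le 4/h^2=2\ell.$$

So the constant in Theorem 3.1 is sharp for the first kernel. For the second, the constant of SteerCP is optimal up to a factor $1+O(h^2)$.

### 5.2 Effect of Steering

The truncation of Gui et al. (2026) issues the full set when a miss would take the debt above $A$. It issues the empty set when coverage would take the debt below $-A$. It is rate-optimal for their criterion, but it concentrates all corrections on few rounds.

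**Proposition 5.2 (Local gap of truncation).** *Take scores as in Theorem 4.2, and truncate the oracle threshold $q^*$. In regime (1), there are embeddings depending only on past scores for which*

$$K_N\ge(1-o_{\mathbb P}(1))\,\frac{\sigma^2}{4A}\Big(\frac1{k_{\min}}-1\Big).$$

At the RBF bandwidth $h=0.5$ used by Xu et al. (2026), this factor is about $2980$, whereas $8\le\Lambda(k)\le14.7$.

### 5.3 Effect of Informativeness

Condition (3) cannot be dropped. Let $\alpha=1/b$ for an integer $b$. In each group of $b$ rounds, issue one empty set at an independent uniform position, and full sets otherwise. This rule has budget $1$. On a fixed stream, the sums of $\epsilon_nk(\cdot,z_n)$ over complete groups are independent, centered and of norm at most $2$. Hence $\mathbb EK_N=O(N^{-1/2})$, although the sets say nothing about the labels.

## 6 Conclusion

On arbitrary streams, local calibration requires marginal slack. In regime (1), the product of the budget and the best local gap tends to $\alpha(1-\alpha)\Lambda(k)/4$.

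The results have three limits. The hard streams let embeddings depend on earlier outcomes, so we claim nothing about uniformly random arrival orders. The remainders involve $1/k_{\min}$, so narrow kernels may need long streams before the leading term dominates. Finally, the exactly optimal rule projects onto $\mathcal M$, and we do not claim that it is computationally efficient.

## References

- J. Abernethy, P. Bartlett and E. Hazan (2011). Blackwell approachability and no-regret learning are equivalent. *COLT*.
- R. Alweiss, Y. P. Liu and M. Sawhney (2021). Discrepancy minimization via a self-balancing walk. *STOC*.
- A. Angelopoulos, M. Jordan and R. Tibshirani (2025). Gradient equilibrium in online learning: Theory and applications. arXiv preprint.
- O. Bastani, V. Gupta, C. Jung, G. Noarov, R. Ramalingam and A. Roth (2022). Practical adversarial multivalid conformal prediction. *NeurIPS*.
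- D. Blackwell and J. Hodges (1957). Design for the control of selection bias. *Annals of Mathematical Statistics*.
- Y.-P. Chen (1999). Biased coin design with imbalance tolerance. *Stochastic Models*.
- B. Efron (1971). Forcing a sequential experiment to be balanced. *Biometrika*.
- I. Gibbs and E. Candès (2021). Adaptive conformal inference under distribution shift. *NeurIPS*.
- Y. Gui, R. F. Barber and C. Ma (2026). The cost of enforcing long-run coverage: a phase transition in online conformal prediction. arXiv:2611.21542.
- Y. Lai and G. Raskutti (2026). Online localized conformal prediction. arXiv:2605.05497.
- J. Liang, Z. Ren and Y. Chen (2026). Tradeoff between long-term and training-conditional coverage in online conformal prediction. arXiv:2612.42565.
- M. Liu (2026). The price of hard coverage constraints in online conformal prediction. arXiv:2611.22646.
- R. Ramalingam, S. Kiyani and A. Roth (2025). The relationship between no-regret learning and online conformal prediction. arXiv:2502.10947.
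- J. Spencer (1977). Balancing games. *Journal of Combinatorial Theory B*.
- J. Xu, Q. Lu and G. B. Giannakis (2026). Graph-localized coverage for conformal prediction on inductive graphs. arXiv:2611.04066.
- M. Zecchin and O. Simeone (2024). Localized adaptive risk control. *NeurIPS*.
- M. Zinkevich (2003). Online convex programming and generalized infinitesimal gradient ascent. *ICML*.

# Supplementary File

## A Related Work

**Localized and group-conditional online CP.** Zecchin and Simeone (2024) update a constant plus a regularized kernel threshold. They observe that their marginal upper bound worsens with localization. Our lower bounds show that a loss is necessary for all rules that achieve pathwise local calibration. Lai and Raskutti (2026) combine localized quantiles with an ACI update. Bastani et al. (2022) point out that marginal coverage can be achieved by alternating over- and under-coverage, and give multivalid guarantees. Ramalingam et al. (2025) and Angelopoulos et al. (2025) obtain square-root group-coverage bounds for gradient descent. The former also show that square-root growth of their algorithm's iterates can occur.

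**Balance constraints.** Liu (2026) determines the set-size cost of a hard miscoverage quota. Our step S1 is a truncation in the sense of Gui et al. (2026), and BarrierCP (Liang et al., 2026) also moves the nominal level with the debt. The underlying tension is familiar from clinical trials, where forced balance permits selection bias (Blackwell and Hodges, 1957). The two-level choice in (2), with its barriers, is the analogue of Efron's (1971) biased coin with Chen's (1999) imbalance tolerance.

Choosing inputs from the current imbalance is classical in vector balancing (Spencer, 1977). There, randomization helps greatly against fixed streams (Alweiss et al., 2021). Theorem 4.2 shows that informative prediction sets cannot use this advantage. The outer loop of our optimal rule is the reduction from approachability to online linear optimization of Abernethy et al. (2011).

## B Proofs

### B.1 Proof Setup and Auxiliary Results

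Since $\epsilon_n\in\{1-\alpha,-\alpha\}$, we have

$$\epsilon_n^2=\sigma^2+(1-2\alpha)\epsilon_n. \tag{4}$$

Fix $z_\circ,z_\bullet$ with $k(z_\circ,z_\bullet)=k_{\min}$. By connectedness, $k(z_\circ,\cdot)$ takes every value in $[k_{\min},1]$.

The set $\mathcal M$ is compact, being the closed convex hull of a compact subset of a Hilbert space. Every $(f,m)\in\mathcal M$ consists of continuous functions of $\mathcal H_k$-norm at most $1$, with $|f|\le m$ and $k_{\min}\le m\le1$. On every stream,

$$\max\Big\{\Big|\sum_n\epsilon_nf(z_n)\Big|,\ \Big|\sum_n\epsilon_nm(z_n)\Big|\Big\}\le K_N\sum_nm(z_n). \tag{5}$$

These properties hold for the generating pairs. They pass to convex combinations and limits, because convergence in $\mathcal H_k$ is uniform. Also, $f(\mathcal Z)$ is a compact interval, and $\underline m$ is lower semicontinuous on it by compactness.

The next two lemmas allow a nonzero initial debt $a_0$.

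**Lemma B.1 (Exponential identity).** *For $\lambda\ne0$, let $c_\lambda=e^{\alpha\lambda}(1-e^{-\lambda})$. Then $c_\lambda/\lambda\ge\sigma^2$, and*

$$\sum_{n=1}^Te^{-\lambda a_{n-1}}\big(e_n-p(\lambda)\big)=\frac{e^{-\lambda a_0}-e^{-\lambda a_T}}{c_\lambda}.$$

**Lemma B.2 (Residual potential with moving levels).** *Run Algorithm 1 for at most $T$ rounds, from $H=0$ and $|a_0|\le A$. In place of (2), allow any $x_n\in[-1,1]^2$ and $\alpha_n\in[0,1]$ with $|\alpha_n-\alpha|\le\tau$. Put $D=\sqrt{7T/\eta}$ and $P=\sum_{\rm forced}|\epsilon_n|$. Then $|a_n|\le A$ throughout, and:*

- *(a) $\big\|\sum_{\rm free}(e_n-\alpha_n)\Phi_n\big\|\le D$.*
- *(b) $P\le A+T/A+2D+2\tau T$.*
- *(c) The regret against $(q,g)$ is at most $\dfrac{q^2+\|g\|^2}{2\eta}+\dfrac{5\eta T}2+(1+|q|+\|g\|)\tau T+P$.*

Part (a) is the potential argument of Xu et al. (2026) and Ramalingam et al. (2025), with moving levels.

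### B.2 Proof of the Auxiliary Lemmas

*Proof of Lemma B.1.* Checking $e_n=0$ and $e_n=1$ gives $1-e^{-\lambda\epsilon_n}=c_\lambda(e_n-p(\lambda))$. Multiply by $e^{-\lambda a_{n-1}}$ and sum. Also,

$$c_\lambda/\lambda=\int_{\alpha-1}^{\alpha}e^{\lambda s}ds\ge\min\{\alpha,1-\alpha\}\ge\sigma^2.\qquad\square$$

*Proof of Lemma B.2.* A free round starts with $|a_{n-1}|\le A-1$, and a forced round moves the debt toward zero. So the budget holds.

(a) On a free round, a miss implies $\theta_n<1$ and coverage implies $\theta_n\ge0$. Hence $(e_n-\alpha_n)\theta_n\le1$. Since $\|\Phi_n\|^2\le5$, each update increases $\|H\|^2$ by at most $2\eta+5\eta^2\le7\eta$. The sum in (a) is the final state divided by $\eta$.

(b) Expanding $a_n^2$ and summing gives $\sum_n\epsilon_na_{n-1}\ge-(A^2+T)/2$. Forced rounds contribute at most $-(A-1)P\le-AP/2$ to this sum. Free rounds contribute at most $A(D+\tau T)$, by the coordinate $a_{n-1}/A$ in (a). Rearranging gives (b).

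(c) On free rounds, the update is gradient descent on $\operatorname{pin}_{\alpha_n}$. Put $H^*=(q,g,0)$ and $\theta_n^*=q+g(z_n)$. Convexity and telescoping of $\|H-H^*\|^2$ give

$$\sum_{\rm free}\big[\operatorname{pin}_{\alpha_n}(\theta_n,S_n)-\operatorname{pin}_{\alpha_n}(\theta_n^*,S_n)\big]\le\frac{\|H^*\|^2}{2\eta}+\frac{5\eta T}2.$$

Clipping $\theta_n$ does not increase its loss. Replacing $\alpha_n$ by $\alpha$ then changes each summand by at most $\tau|\theta_n^*-\bar\theta_n|\le\tau(1+|q|+\|g\|)$. A forced round has loss at most $|\epsilon_n|$, and the comparator's loss is nonnegative. $\square$

### B.3 Proof of Pathwise Local Miscoverage

*Proof of Theorem 3.1.* Put $\lambda=\ell/(2A)$. Choose $z_n$ recursively so that

$$k(z_\circ,z_n)=\sqrt{k_{\min}}\,e^{-\lambda a_{n-1}}.$$

The right side lies in $[k_{\min},1]$ because $|a_{n-1}|\le A$. The rule is deterministic, so this defines a fixed stream. By Lemma B.1,

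$$\Big|\sum_nk(z_\circ,z_n)(e_n-p(\lambda))\Big|=\frac{\sqrt{k_{\min}}\,|1-e^{-\lambda a_N}|}{c_\lambda}\le\frac1{\sigma^2\lambda}.$$

Divide by $\sum_nk(z_\circ,z_n)\ge k_{\min}N$. $\square$

### B.4 Proof of Pathwise Calibration under a Budget

*Proof of Theorem 3.2.* On free rounds $x_n\in[0,1]^2$, so Lemma B.2 applies and gives the budget. Fix an anchor $z$, and write $k_n=k(z,z_n)$ and $w_n=k_{\min}e^{-\lambda a_{n-1}}$. Let $\tilde\alpha_n$ equal $\alpha_n$ on free rounds and $e_n$ on forced rounds. Then

$$\sum_nk_n(e_n-p(\lambda))=\sum_nw_n(e_n-p(\lambda))+\sum_{\rm free}(k_n-w_n)(e_n-\alpha_n)+\sum_n(k_n-w_n)(\tilde\alpha_n-p(\lambda)).$$

The first sum is at most $k_{\min}e^{\lambda|a_0|}/(\sigma^2\lambda)$ by Lemma B.1. The quantity $k_n-w_n$ is the inner product of $\Phi_n$ with a fixed vector of norm $\sqrt2$. So the second sum has absolute value at most $\sqrt2D$. Every term of the third sum is nonpositive:

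- If $a_{n-1}<1-A$, then $w_n\ge1\ge k_n$ and $\tilde\alpha_n=1$.
- If $1-A\le a_{n-1}\le0$, then $\tilde\alpha_n=p(\lambda)$.
- If $a_{n-1}>0$, then $w_n\le k_{\min}\le k_n$ and $\tilde\alpha_n<p(\lambda)$.

Now repeat the decomposition with $p(-\lambda)$ and $w_n=k_{\min}e^{\lambda a_{n-1}}$. The first sum is at least $-k_{\min}e^{\lambda|a_0|}/(\sigma^2\lambda)$. In the third sum, both factors are nonpositive when $a_{n-1}>A-1$ and both are nonnegative when $a_{n-1}\le0$. Otherwise the second factor vanishes. Therefore

$$\max\Big\{\sum_nk_n(e_n-p(\lambda)),\ \sum_nk_n(p(-\lambda)-e_n)\Big\}\le\sqrt{\frac{14N}\eta}+\frac{k_{\min}e^{\lambda|a_0|}}{\sigma^2\lambda}. \tag{6}$$

Set $a_0=0$ and divide by $\sum_nk_n\ge k_{\min}N$ to obtain the stated bounds. If $A^2=o(\eta N)$, then $\Delta=o(1/A)$, and the expansion of $p$ gives the asymptotic gap. Lemma B.2(b) and (c), with $\tau=O(1/A)$, give the no-regret property. $\square$

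*Proof of Corollary 3.3.* The ratio $(p(\lambda)-\alpha)/\lambda$ is bounded away from zero on $(0,\ell/4]$. Theorem 3.1 therefore gives $\sup K_N\ge c/A-O(A/N)$ for every budget $A\ge2$, with $c>0$. Marginal error $O(N^{-\beta})$ gives a budget $A=O(N^{1-\beta})$ up to time $N$, and marginal error $o(N^{-1/2})$ gives $A=o(\sqrt N)$. Both lower bounds follow.

For the upper bound, run SteerCP on the epochs $[2^j,2^{j+1})$ with $A_j=2^{1+j(1-\beta)}$ and $\eta=1$. Reset $H$ at each epoch and keep the debt. Then $|a_N|\le2N^{1-\beta}$. Each epoch starts with $\lambda|a_0|\le2\ell$. By (6), any initial segment of epoch $j$ contributes

$$O(2^j/A_j+2^{j/2}+A_j)=O(2^{j\beta})$$

to $|\sum_nk_n\epsilon_n|$. Sum over epochs and divide by $k_{\min}N$. $\square$

### B.5 Proof of the Sharp Lower Bound

*Proof of Theorem 4.1, lower bound.* Fix $\kappa\in(0,1)$. By the definition of $\Lambda(k)$ and Lusin's theorem, there are $(f,m)\in\mathcal M$ and a compact set $F\subseteq f(\mathcal Z)$ such that $\underline m|_F$ is continuous and

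$$\Lambda_F:=\int_F\frac{dt}{\underline m(t)}\ge(1-\kappa)\Lambda(k).$$

Choose $r>0$ so that $\underline m(s)\ge(1-\kappa)\underline m(t)$ whenever $s,t\in F$ and $|s-t|\le r$. Put $\lambda=\Lambda_F/(2A)$, and take $A$ large enough that $\lambda\le r$.

The function $\Gamma(t)=\int_{F\cap[t,\infty)}ds/\underline m(s)$ is continuous, nonincreasing and constant across gaps of $F$. Thus $\Gamma(F)=[0,\Lambda_F]$. For $a\in[-A,A]$, choose $w(a)\in F$ with $\Gamma(w(a))=\lambda(a+A)$. Then $w$ is decreasing. For $|a-a'|\le1$, we claim that

$$|w(a)-w(a')|\ge(1-\kappa)\,\lambda\,\underline m(w(a))\,|a-a'|. \tag{7}$$

If the left side exceeds $r$, this follows from $\lambda\le r$. Otherwise, note that $\lambda|a-a'|$ is the integral of $1/\underline m$ over the part of $F$ between $w(a)$ and $w(a')$. The choice of $r$ then gives (7).

Choose $z_n$ with $f(z_n)=w(a_{n-1})$ and $m(z_n)=\underline m(w(a_{n-1}))$. For either sign of $\epsilon_n$, monotonicity and (7) give

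$$\epsilon_nf(z_n)-\int_{a_{n-1}}^{a_n}w(a)\,da\ge(1-\kappa)\frac\lambda2\,m(z_n)\,\epsilon_n^2 .$$

The integrals sum to $\int_0^{a_N}w\ge-A$. Sum over $n$, apply (4) and (5), and divide by $\sum_nm(z_n)\ge k_{\min}N$. This yields

$$\Big(1+\frac\lambda2\Big)K_N\ge(1-\kappa)\frac{\lambda\sigma^2}2-\frac A{k_{\min}N}.$$

In regime (1), it follows that $\liminf A\,V(A,N)\ge(1-\kappa)^2\sigma^2\Lambda(k)/4$. Let $\kappa\to0$. $\square$

### B.6 Proof of the Sharp Upper Bound

*Proof of Theorem 4.1, upper bound.* Fix $\Lambda'>\Lambda(k)$. The rule protects one pair $(f,m)$ during each block of rounds and updates the pair between blocks. Implied constants may depend on $\alpha$, $k$ and $\Lambda'$, but not on the pair or the stream.

**Step 1: uniform regularization.** For $L\ge1$ and $t\in\mathbb R$, set

$$m_L(t)=\min\Big\{1,\ \min_z\big[m(z)+L|f(z)-t|\big]\Big\},\qquad \Lambda_L(f,m)=\int_{f(\mathcal Z)}\frac{dt}{m_L(t)}.$$

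The function $m_L$ is Lipschitz with values in $[k_{\min},1]$, and $\Lambda_L$ is continuous on $\mathcal M$.

For $t\in f(\mathcal Z)$, we have $m_L(t)\le\underline m(t)$, and any minimizer $z$ satisfies $|f(z)-t|\le1/L$. Taking a limit point of minimizers shows that $m_L(t)\uparrow\underline m(t)$. Hence $\Lambda_L(f,m)\downarrow\Lambda(f,m)$. The open sets $\{\Lambda_L<\Lambda'\}$ increase with $L$ and cover the compact set $\mathcal M$. We can therefore fix one $L$ with $\Lambda_L<\Lambda'$ on all of $\mathcal M$.

**Step 2: one block.** Put

$$\lambda=\frac{\Lambda'}{2(A-1)},\quad \delta=\frac{\sigma^2\lambda}2,\quad \tau=\frac{\lambda L}2,\quad J=\big\lceil(N/A^2)^{1/3}\big\rceil,\quad T=\lceil N/J\rceil,\quad \eta=\frac1J .$$

Split the stream into $J$ blocks of at most $T$ rounds. In regime (1), $J\to\infty$ and $T\sim A^2J^2$. Thus $A$ and $D=\sqrt{7T/\eta}$ are both $o(T/A)$. Take $A$ large enough that $\tau\le\min\{\alpha,1-\alpha\}$.

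Given the pair $(f,m)$ for a block, let $w$ solve

$$w'(a)=-\lambda\,m_L(w(a)),\qquad w(1-A)=\max f .$$

Then $\int_{w(A-1)}^{\max f}dt/m_L(t)=\Lambda'>\Lambda_L(f,m)$, so $w(A-1)\le\min f$.

Define $\gamma_n=f(z_n)-w(a_{n-1})$. On a free round, both terms lie in $[w(A-1),\max f]$. This interval has length at most $\Lambda'$, so $|\gamma_n|\le\Lambda'$. Run Algorithm 1 on the block, resetting $H$ and keeping the debt, with (2) replaced by

$$\alpha_n=\alpha-\tau\operatorname{sign}(\gamma_n),\qquad x_n=(\gamma_n/\Lambda',\,0).$$

By Lemma B.2, the budget holds, and $G=\sum_{\rm block}\epsilon_nk(\cdot,z_n)$ satisfies

$$\|G\|\le D+\tau T+P=O(T/A). \tag{8}$$

For $|a-a_{n-1}|\le1$, the definition of $m_L$ and the bound $|w'|\le\lambda$ give

$$|w'(a)|\le\lambda\big(m(z_n)+L|\gamma_n|+L\lambda\big).$$

By Taylor's formula, $\epsilon_nw(a_{n-1})-\int_{a_{n-1}}^{a_n}w$ is at most $\epsilon_n^2/2$ times this bound. Therefore

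$$\epsilon_nf(z_n)\le\int_{a_{n-1}}^{a_n}w+\big(\epsilon_n\gamma_n+\tau|\gamma_n|\big)+\frac\lambda2\epsilon_n^2m(z_n)+\tau\lambda .$$

We sum the four terms over the block.

- The integrals telescope to $O(A)$, since $|w|\le1+2\Lambda'$ on $[-A,A]$.
- On a free round, the second term equals $(e_n-\alpha_n)\gamma_n$. These terms sum to at most $\Lambda'D$ by Lemma B.2(a). On a forced round it is nonpositive. Indeed, $a_{n-1}>A-1$ gives $\gamma_n\ge0$ and $\epsilon_n=-\alpha$, while $a_{n-1}<1-A$ gives $\gamma_n\le0$ and $\epsilon_n=1-\alpha$.
- By (4) and $\|m\|\le1$, the third terms sum to at most $\delta\sum m(z_n)+\lambda\|G\|/2$.
- The last terms sum to $O(T/A^2)$.

Together with (8), this proves

$$\sum_{\rm block}\big(\epsilon_nf(z_n)-\delta\,m(z_n)\big)\le o(T/A). \tag{9}$$

**Step 3: choosing the pairs.** For block $j$, define

$$U_j=\sum_{n\in\text{block }j}\big(\epsilon_nk(\cdot,z_n),\,-\delta k(\cdot,z_n)\big)\in\mathcal H_k\oplus\mathcal H_k .$$

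By (8), $\|U_j\|=O(T/A)$. If block $j$ uses the pair $\pi_j$, then (9) says that $\langle\pi_j,U_j\rangle\le o(T/A)$.

Choose any $\pi_1\in\mathcal M$. Let $\pi_{j+1}$ be the projection of $\pi_j+\eta'U_j$ onto $\mathcal M$, where $\eta'=A/(T\sqrt J)$. For every $\pi\in\mathcal M$, telescoping $\|\pi_j-\pi\|^2$ as in Zinkevich (2003) gives

$$\sum_j\langle\pi-\pi_j,U_j\rangle\le\frac4{\eta'}+\frac{\eta'}2\sum_j\|U_j\|^2=O(T\sqrt J/A)=o(N/A).$$

Hence $\sum_j\langle\pi,U_j\rangle\le o(N/A)$, uniformly in $\pi$. Taking $\pi=(\pm k(\cdot,z),k(\cdot,z))$ yields

$$\Big|\sum_n\epsilon_nk(z,z_n)\Big|\le\delta\sum_nk(z,z_n)+o(N/A)$$

for all anchors. Thus $K_N\le\delta+o(1/A)=(1+o(1))\sigma^2\Lambda'/(4A)$.

**Step 4: regret.** Summing Lemma B.2(c) over the blocks bounds the regret by

$$(1+q^2+\|g\|^2)\,O(J^2+T+N/A)=(1+q^2+\|g\|^2)\,o(N).$$

Both conclusions hold for each fixed $\Lambda'>\Lambda(k)$. Letting $\Lambda'$ decrease to $\Lambda(k)$ sufficiently slowly with $N$ completes the proof. $\square$

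### B.7 Proof of the Markov Lower Bound

*Proof of Theorem 4.2.* We write $o_1(b)$ for a random variable whose expected absolute value is $o(b)$.

**Step 1: the stream.** Choose $(f,m)\in\mathcal M$ with $\Lambda(f,m)>(1-\kappa)\Lambda(k)$. For small $r>0$, let $I=[\min f,\max f-r]$. On $I$, define

$$\mu(t)=\frac1r\int_0^r\underline m(t+u)\,du,\qquad \omega(t)=\frac1r\int_0^r|\underline m(t+u)-\mu(t)|\,du .$$

Both functions are Lipschitz, and $k_{\min}\le\mu\le1$. For a function $v$ on $I$, put $Q(v)=\int_Iv/\mu^2$.

By Lebesgue differentiation, $\mu\to\underline m$ and $\omega\to0$ almost everywhere as $r\to0$. By bounded convergence, we can fix $r$ such that

$$Q(\mu)\ge(1-\kappa)\Lambda(k),\qquad Q(\omega)\le\kappa\,k_{\min}\,Q(1).$$

Put $\lambda=Q(\mu)/(2A)$ and $\xi_n=\mathbb I\{S_n>q^*\}-\alpha$. Start at $t_1=\min f$, and let $t_{n+1}$ be the point of $I$ nearest to

$$t_n'=t_n-\lambda\mu(t_n)\xi_n .$$

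Write $\rho_n=t_{n+1}-t_n'$ and $W=\sum_n|\rho_n|$. Note that $|\rho_n|\le\lambda$.

For each $t\in f(\mathcal Z)$, choose $\zeta(t)$ with $f(\zeta(t))=t$ and $m(\zeta(t))=\underline m(t)$. The embeddings are $z_n=\zeta(t_n+u)$, where the constant $u\in[0,r]$ is fixed below. Each $t_n$ takes finitely many values and $\zeta$ is injective. So $(z_n)$ is a well-defined homogeneous Markov chain.

**Step 2: an occupation identity.** We claim that every fixed Lipschitz function $v$ on $I$ satisfies

$$\lambda^2\sigma^2\sum_nv(t_n)=Q(v)\,W+o_1(\lambda^2N). \tag{10}$$

Extend $v/\mu^2$ continuously by constants outside $I$. Let $\Psi$ have this second derivative, with $\Psi'$ equal to $-Q(v)/2$ and $Q(v)/2$ at the left and right ends of $I$. Taylor's formula gives

$$\Psi(t_n')-\Psi(t_n)=-\lambda\mu(t_n)\Psi'(t_n)\xi_n+\tfrac12\lambda^2v(t_n)\xi_n^2+O(\lambda^3),$$

$$\Psi(t_n')-\Psi(t_{n+1})=|\rho_n|\big(Q(v)/2+O(\lambda)\big).$$

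Subtract and sum over $n$. The left side telescopes to $O(1)$. Both $\xi_n$ and $\xi_n^2-\sigma^2$ are bounded martingale differences. Hence

$$\lambda^2\sigma^2\sum_nv(t_n)=\big(Q(v)+O(\lambda)\big)W+X,\qquad \mathbb E|X|=O(1+\lambda\sqrt N+\lambda^3N)=o(\lambda^2N).$$

The case $v=1$ shows that $\mathbb EW=O(\lambda^2N)$. The term $O(\lambda)W$ can therefore be absorbed, which proves (10).

Applying (10) with $v=1$ and $v=\omega$ gives $\mathbb E\sum_n\omega(t_n)\le(\kappa k_{\min}+o(1))N$. By averaging over $u\in[0,r]$, we can fix $u$ such that

$$\mathbb E\sum_n|m(z_n)-\mu(t_n)|\le(\kappa k_{\min}+o(1))N. \tag{11}$$

This choice does not depend on the rule.

**Step 3: the gap.** Since $f(z_n)=t_n+u$, summation by parts gives

$$\sum_n\epsilon_nf(z_n)=a_N(t_{N+1}+u)+\lambda\sum_n\mu(t_n)a_n\xi_n-\sum_na_n\rho_n .$$

The first term is $O(A)=o(\lambda N)$. For the second, write

$$a_n\xi_n=\sigma^2+\big[a_{n-1}\xi_n+\xi_n^2-\sigma^2\big]+(\epsilon_n-\xi_n)\xi_n .$$

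The bracketed terms, weighted by $\mu(t_n)$, form a martingale of $L^2$-norm $O(A\sqrt N)=o(N)$. The last terms contribute $o_1(N)$ by (3). So the second term equals $\lambda\sigma^2\sum_n\mu(t_n)+o_1(\lambda N)$.

The third term has absolute value at most $AW$. Since $Q(\mu)=2A\lambda$, equation (10) with $v=\mu$ gives $AW=\frac12\lambda\sigma^2\sum_n\mu(t_n)+o_1(\lambda N)$. Consequently,

$$\sum_n\epsilon_nf(z_n)\ge\frac{\lambda\sigma^2}2\sum_n\mu(t_n)+o_1(\lambda N).$$

Divide by $\sum_nm(z_n)\ge k_{\min}N$, and use (5) and (11). We obtain $\mathbb EK_N\ge(1-\kappa-o(1))\lambda\sigma^2/2$, which gives the stated bound.

**Step 4: no-regret rules.** For uniform scores, $q^*=1-\alpha$. Given the past and $\theta_n$, the expected excess pinball loss over $q^*$ is $(\bar\theta_n-q^*)^2/2$. The probability of disagreement is $|\bar\theta_n-q^*|$. By Cauchy–Schwarz, the sum in (3) is at most $\sqrt{2N\,\mathbb E\operatorname{Reg}_N(q^*,0)}=o(N)$. $\square$

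### B.8 Proof of the Kernel-Length Bounds

*Proof of Proposition 5.1.* Taking $f=m=k(\cdot,z_\circ)$ gives $\Lambda(f,m)=\int_{k_{\min}}^1dt/t=\ell$.

For the upper bound, let $(f,m)\in\mathcal M$. There is $s\in[0,1]$ such that, pointwise,

$$sk_{\min}\le\frac{m+f}2\le s,\qquad (1-s)k_{\min}\le\frac{m-f}2\le1-s .$$

For a finite mixture, $s$ is the total weight of the positive generators. For a limit, pass to a convergent subsequence of these weights.

With $t_0=(2s-1)k_{\min}$, these inequalities give

$$m\ge k_{\min}+|f-t_0|,\qquad -(1-s)(1-k_{\min})\le f-t_0\le s(1-k_{\min}).$$

Put $b=1/k_{\min}-1$. Integration and concavity of the logarithm yield

$$\Lambda(f,m)\le\log(1+sb)+\log(1+(1-s)b)\le2\log(1+b/2),$$

which is the stated bound.

**Laplace kernel.** Each generating pair satisfies $|f(y)-f(x)|\le h^{-1}\int_x^ym$ for $x<y$, so every pair in $\mathcal M$ does. Thus $f$ is Lipschitz and $|f'|\le m/h$ almost everywhere. The area formula gives

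$$\Lambda(f,m)\le\int\sum_{x:f(x)=t}\frac1{m(x)}\,dt=\int_{-1}^1\frac{|f'|}m\le\frac2h=\ell .$$

**RBF kernel.** Here $\ell=2/h^2$. Parametrize a unit circle in $\mathcal Z$ by the angle $\phi$, and place two anchors at angles $\pm\vartheta$, where $\vartheta=\arcsin h$. Let $f$ be half the difference of their kernel functions and $m$ half the sum. On the circle,

$$f=E\sinh s,\qquad m=E\cosh s,\qquad E=e^{(\cos\vartheta\cos\phi-1)/h^2},\qquad s=\frac{\sin\phi}h .$$

Differentiating in $\phi$,

$$-f'/m=h^{-2}\big(\cos\vartheta\,\sin\phi\,\tanh s-h\cos\phi\big).$$

This expression is negative at $0$, increasing on $[0,\pi/2]$ and nonnegative on $[\pi/2,\pi]$. So $f$ increases up to some angle $\phi_0$ and then decreases to $f(\pi)=0$. Moreover, $f$ is odd in $\phi$ and $m$ is even. Using both half-circles,

$$\Lambda(f,m)\ge2\int_{\phi_0}^\pi\frac{-f'}m\,d\phi\ge2\int_0^\pi\frac{-f'}m\,d\phi=\frac{2\cos\vartheta}{h^2}\int_0^\pi\sin\phi\,\tanh s\,d\phi .$$

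Since $1-\tanh s\le2e^{-2s}$, and $2\phi/\pi\le\sin\phi\le\phi$ on $[0,\pi/2]$, the last integral is at least

$$2-4\int_0^\infty\phi\,e^{-4\phi/(\pi h)}d\phi=2-\frac{\pi^2h^2}4 .$$

Finally, $1-h^2\le\cos\vartheta\le1$ gives $\Lambda(k)\ge4/h^2-4-\pi^2/2>4/h^2-9$. $\square$

### B.9 Proof of the Truncation Bound

*Proof of Proposition 5.2.* Let $P_-$ and $P_+$ be the sums of $|\epsilon_n|$ over rounds on which truncation issues the empty set and the full set, respectively. On these rounds, $A-1\le|a_{n-1}|\le A$ and $\epsilon_na_{n-1}<0$. On all other rounds, $\epsilon_n$ has conditional mean zero. By (4),

$$\sum_n\epsilon_na_{n-1}=\frac12\Big(a_N^2-\sum_n\epsilon_n^2\Big)=-\frac{\sigma^2N}2+O(A^2).$$

Untruncated rounds contribute $O_{\mathbb P}(A\sqrt N)$ to this sum. Hence $P_-+P_+=(1+o_{\mathbb P}(1))\sigma^2N/(2A)$. Also, $P_--P_+=a_N+O_{\mathbb P}(\sqrt N)=o_{\mathbb P}(N/A)$. It follows that

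$$P_-=(1+o_{\mathbb P}(1))\frac{\sigma^2N}{4A}.$$

Set $z_n=z_\circ$ when truncation issues the empty set, and $z_n=z_\bullet$ otherwise. This choice depends only on past scores. Then

$$\widehat R_N(z_\circ)-\alpha=\frac{k_{\min}a_N+(1-k_{\min})P_-}{k_{\min}N+(1-k_{\min})P_-/(1-\alpha)}=(1+o_{\mathbb P}(1))\,\frac{\sigma^2}{4A}\cdot\frac{1-k_{\min}}{k_{\min}}.\qquad\square$$
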